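# ON THE CHOICE OF DIRECTIONS IN MULTI-DIMENSIONAL STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The procedure of Kiefer and Wolfowitz [8], extended to $q$ dimensions by Blum [3], locates the maximum $\theta$ of a regression function $f$ by taking differences along the coordinate axes. Sacks [14, Theorem 8] found the limiting distribution of its symmetric version. His smoothness assumption (B8\*) asks only that $f$ differ from a quadratic by at most $R|x-\theta|^{\beta}$, where $\beta=2+\rho>2$. It bounds the Taylor remainder at $\theta$ and at no other point. After $n$ observations the squared error can be made almost of order $n^{-(\beta-1)/\beta}$, the order which Polyak and Tsybakov [13] showed to be best for functions with $\beta$ derivatives. Our subject is the factor, depending on $q$, which multiplies this power of $n$.

That factor has been studied for functions which are smooth at every point. Novitskii and Gasnikov [12] obtained $q^{2-1/\beta}$. Akhavan, Chzhen, Pontil and Tsybakov [1] obtained $q^{2-2/\beta}$ under a Hölder condition in operator norm. Zhang et al. [18] and Loginov et al. [10] proved the latter order optimal, and [10] also shows that at least order $\log q$ rounds of observation are needed. The optimal procedures use random directions which can all be drawn beforehand. For such functions, therefore, the order of the error is not improved by letting the data choose the directions.

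Under the assumption of Sacks the situation is different. Say that a procedure has $K$ *stages* if it chooses its directions on $K$ occasions. Its spans and its final estimate may depend on the data in any way. Its centre may move after every observation, provided it stays near $\theta$ in the sense of Section 2. We take independent normal errors and let $n\to\infty$ with $q$ fixed. Apart from constants free of $q$ and $K$, we prove the following about the factor in the maximum mean square error.

(i) With one stage the best factor is $q^{2-1/\beta}$, and coordinate differences attain it (Theorem 1).

(ii) With $K$ stages the factor is at least $q^{2-1/\beta}(K^3\log 2qK)^{-1/\beta}$, for all $q$ and $K$ (Theorem 2).

(iii) If $K\le q^{1/8}$, the factor $q^{2-1/\beta}(K^3/\log 2K)^{-1/\beta}$ is attained with $K$ stages (Theorem 3).

Thus, for $K\le q^{1/8}$ and up to logarithms, $K$ choices of direction divide the error by $K^{3/\beta}$. The order given by coordinate differences can be improved by a power of $q$, but only by revising the directions a number of times which is itself a power of $q$. To reach $q^{2-2/\beta}$, for which one stage suffices on the Hölder class, at least order $(q/\log q)^{1/3}$ stages are necessary. The lower bounds hold for infinitely differentiable, strongly concave functions. The upper bounds require neither concavity nor continuity away from $\theta$.

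Several ideas are borrowed. Hiding a linear function within a small uniform error is familiar from [15] and [9]. The staggered thresholds of Section 4 are modelled on Nemirovski's lower bound for parallel optimization [11], and a radial cutoff is used in [18]. A preliminary estimate followed by a Newton step appears in [17]. The tilting of the design in Section 5 was suggested by Eldan's stochastic localization [4], and (5.9) is a recursion of the kind used in greedy approximation [7].

Section 2 gives the assumptions and two reductions. Sections 3, 4 and 5 prove the three theorems, and Section 6 says what remains open.

**2. Preliminaries.** We write $[x,y]$ for the inner product and $\|X\|_p=(E|X|^p)^{1/p}$. The letter $D$ denotes positive constants which depend only on $\rho$, and on $p$ where a $p$th moment occurs. Fix positive numbers $\rho,R,\sigma$ and $\lambda\le\Lambda$. An observation at $x$ equals $f(x)$ plus an independent normal error with mean $0$ and variance $\sigma^2$.

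ASSUMPTION (C1). $f$ is Borel-measurable and
$$f(x)=f(\theta)-\tfrac12[B(x-\theta),x-\theta]+\delta(x),$$
where $B$ is symmetric, $\lambda I\le B\le\Lambda I$, and $|\delta(x)|\le R|x-\theta|^\beta$ for $|x-\theta|\le1$.

ASSUMPTION (C2). $|\theta|\le1$, and $f(x)\le f(\theta)-\lambda|x-\theta|^2/4$ for all $x$.

Assumption (C1) is a uniform form of (B2\*) and (B8\*) of [14]. Assumption (C2) serves only to locate $\theta$ roughly. Let $\mathcal F$ be the class of functions satisfying both. Let $\mathcal F_0$ consist of the infinitely differentiable members of $\mathcal F$ with $\|\nabla^2f+\lambda I\|\le\lambda/(4\sqrt q)$ everywhere. This inequality implies (B1\*) and (B7\*), so that $\mathcal F_0$ falls under Theorem 8 of [14].

Put
$$h=\Big(\frac{\sigma}{R\sqrt n}\Big)^{1/\beta},\qquad \epsilon_n=\frac{Rh^{\beta-1}}{\lambda},\qquad \mathcal R_n(\mathcal F)=\epsilon_n^{-2}\sup_{f\in\mathcal F}E|\hat\theta_n-\theta|^2 ,$$
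and define $\mathcal R_n(\mathcal F_0)$ likewise. Note that $\epsilon_n^2=\lambda^{-2}R^{2/\beta}(\sigma^2/n)^{(\beta-1)/\beta}$.

A procedure may be randomized, and may depend on $n$ and on the fixed constants. It takes its $m$th observation at
$$x_m=U_m+t_mu_m,\qquad 1\le m\le n,$$
where $U_m$ is the centre, the real number $t_m$ is the span, and the unit vector $u_m$ is the direction. It has **$K$ stages** if the observations fall into at most $K$ consecutive groups, and the size and directions of each group are chosen before that group begins. The $t_m$ and $U_m$ may depend on all earlier observations, subject to
$$\frac1n\sum_{m=1}^nP\{\min(|U_m|,|U_m-\theta|)>\kappa h\}\to0\quad\text{for every }\kappa>0, \tag{2.1}$$
uniformly over the class under consideration.

Some such condition is needed, since otherwise any design could be carried out through the centres. Condition (2.1) admits all designs in $K$ batches, by taking $U_m=0$, and it leaves $o(n)$ observations entirely free. It also holds whenever $E|U_m-\theta|^2=O(m^{-(\beta-1)/\beta})$ uniformly, because $\beta>2$. Hence a recursion of the type in [3], [14], [5] or [16], with any gains and spans, is a one-stage procedure whenever its iterates attain that rate.

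For the lower bounds we use a *reduced problem*. A random pair $(a,G)$ is drawn, where $a$ is a vector and $G$ is a bounded Lipschitz function with
$$G(z)=[a,z]\ \text{ near }0,\qquad |G(z)-[a,z]|\le|z|^\beta/2\ \text{ for all }z. \tag{2.2}$$
We observe $n^{-1/2}G(z_m)$ with standard normal errors at $n$ points $z_m=t_mu_m$. The directions are chosen in $K$ stages, and $a$ is to be estimated.

LEMMA 1. *Let $\tau<\infty$. Suppose that, for all $n$, every $K$-stage rule in the reduced problem has $E\min(|\hat a-a|^2,\tau)\ge\ell$. Then every $K$-stage procedure has $\liminf\mathcal R_n(\mathcal F_0)\ge\ell$.*

PROOF. Let $G_n$ be the convolution of $G$ with a fixed smooth symmetric density, scaled to have support of radius $h^{\rho/2}$. Put
$$f_n(x)=-\lambda|x|^2/2+Rh^\beta G_n(x/h),\qquad\theta=\epsilon_na .$$
Fix $(a,G)$. The Hessian of the second term is $O(h^{\rho/2})$, and $\theta=o(h)$. With $B=\lambda I$ and $z=x/h$, the remainder in (C1) is $Rh^\beta(G_n(z)-[a,z])$ for large $n$. It vanishes for $z$ in a fixed ball about $0$. Outside that ball its absolute value is at most
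$$Rh^\beta(|z|+h^{\rho/2})^\beta/2\le R|x-\theta|^\beta$$
for large $n$. Thus $f_n\in\mathcal F_0$ eventually.

A procedure for the original problem yields a rule for the reduced one. When it asks for $x_m$, observe at $t_mu_m/h$, multiply by $\sigma$, and add $-\lambda|x_m|^2/2$. At the end put $\hat a=\hat\theta_n/\epsilon_n$. The Kullback–Leibler divergence of the law of the data under $f_n$ from this simulated law is
$$\frac1{2n}\sum_mE_{f_n}\big(G_n(x_m/h)-G(t_mu_m/h)\big)^2 .$$
It tends to $0$ by (2.1), since $G$ is bounded and Lipschitz and $\theta=o(h)$. So does the total variation distance. Averaging over $(a,G)$ and using bounded convergence, we get $\ell\le\mathcal R_n(\mathcal F_0)+o(1)$. ∎

For the upper bounds we use a *linear problem*. At any $z$ we may draw an independent normal variable $Y(z)$ with variance $n/2$ and mean $[a,z]+b(z)$. Here $b$ is measurable and
$$|b(z)|\le(|z|+\iota_n)^\beta,\qquad|a|\le\iota_n\sqrt n,\qquad\iota_n\to0. \tag{2.3}$$

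LEMMA 2. *Suppose a rule for the linear problem uses at most $2n/5$ values of $Y$, in $K$ stages. Suppose that $\limsup_n\sup_{a,b}E|\hat a-a|^2\le\ell$ for every sequence $\iota_n\to0$. Then some $K$-stage procedure has $\limsup\mathcal R_n(\mathcal F)\le4\ell$.*

PROOF. Choose $\alpha$ with
$$\max\Big(\frac1{1+\rho},\frac{1+\rho}{1+2\rho}\Big)<2\alpha\beta<1. \tag{2.4}$$
In a preliminary search we estimate $f$ at $O(\log n)$ points, each time by the mean of $\lceil n^{2\alpha\beta}\log^2n\rceil$ observations. This takes $o(n)$ observations. Outside an event of probability $O(1/n)$, all these means are in error by at most $R(n^{-\alpha}/2)^\beta$. We work outside that event.

Put $\omega(s)=4^\beta qRs^\rho$, and fix $s_0\le1/3$ with $\omega(s_0)\le\lambda/8$. By (C1) and (C2), the apparently best point of a sufficiently fine fixed grid in the unit ball is within $s_0$ of $\theta$ for large $n$.

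Suppose now that $|x-\theta|\le s$, where $n^{-\alpha}/2\le s\le s_0$. Estimate $f$ at the points $x\pm se_i\pm se_j$, the $e_i$ being the coordinate vectors and $i=j$ being allowed. The estimates differ from the quadratic in (C1) by at most $4^\beta Rs^\beta$. Their first and second differences give $\hat g$ and a symmetric $\hat B$ with
$$|\hat g-B(\theta-x)|\le s\omega(s),\qquad\|\hat B-B\|\le\omega(s).$$
Thus $\hat B\ge\lambda I/2$, and the point $x+\hat B^{-1}\hat g$ is within $4s\omega(s)/\lambda\le s/2$ of $\theta$. Repeat with $s$ halved, the last step being the first with $s\le n^{-\alpha}$. We obtain $x_*$ and $\hat B$ with $|x_*-\theta|=O(n^{-\alpha(1+\rho)})$ and $\|\hat B-B\|=O(n^{-\alpha\rho})$. By (2.4),
$$|x_*-\theta|=o(h),\qquad|(\hat B-B)(x_*-\theta)|=o(\epsilon_n).$$

All later observations have centre $x_*$, so (2.1) holds and the search can be included in the first stage. For $|z|\le1/(2h)$, let $Y(z)$ be the difference of observations at $x_*+hz$ and $x_*-hz$, divided by $2Rh^\beta$. For larger $|z|$ let $Y(z)$ be artificial normal noise with mean $0$ and variance $n/2$. Then (2.3) holds with
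$$a=B(\theta-x_*)/(Rh^{\beta-1})=o(h^{1-\beta}).$$
Put $\tilde\theta=x_*+Rh^{\beta-1}\hat B^{-1}\hat a$. Then
$$\hat B(\tilde\theta-\theta)=Rh^{\beta-1}(\hat a-a)+(\hat B-B)(x_*-\theta).$$
Let $\hat\theta_n$ be the projection of $\tilde\theta$ on the unit ball, or $0$ if some $\hat B$ was singular. The exceptional event contributes $O(1/n)=o(\epsilon_n^2)$ to the risk, and the lemma follows. ∎

In the linear problem, a *share* $\pi$ will mean $\lfloor\pi n/20\rfloor$ values of $Y$. The *coordinate estimate* with span $c$ and share $\pi$ averages $Y(ce_i)/c$ equally often for each $i$. For large $n$ it is normal, with mean $a'$ and known covariance $s^2I$, where
$$|a'-a|\le2\sqrt q\,c^{\beta-1},\qquad s^2\le Dq/(\pi c^2). \tag{2.5}$$

**3. Directions Fixed in Advance.** Our first result shows that no predetermined system of directions improves on the order given by the coordinate axes.

THEOREM 1. *Every one-stage procedure has $\liminf\mathcal R_n(\mathcal F_0)\ge D^{-1}q^{2-1/\beta}$. Some one-stage procedure has $\limsup\mathcal R_n(\mathcal F)\le Dq^{2-1/\beta}$.*

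PROOF. The second statement follows from Lemma 2 and (2.5), with share $1$ and $c=q^{1/(2\beta)}$.

For the first, put $w(z)=(|z|^\beta-1)_+/2$ and
$$G(z)=\operatorname{sign}[a,z]\cdot\big(|[a,z]|-w(z)\big)_+ .$$
This function is Lipschitz, has compact support, and satisfies (2.2). Let the coordinates of $a$ be independent, each with density $s^{-1}\cos^2(\pi t/2s)$ on $|t|\le s$. This density has Fisher information $\pi^2/s^2$.

The gradient of $G(z)$ with respect to $a$ is, almost everywhere, $z$ when $|[a,z]|\ge w(z)$ and $0$ otherwise. In the first case, with $z=tu$, either $|z|^\beta<2$ or $|z|^{\beta-1}\le4|[a,u]|$. The directions are independent of $a$. Hence, whatever the spans, the expected trace of the information matrix is at most
$$\frac1n\sum_m\Big(2+E(4|[a,u_m]|)^{2/(\beta-1)}\Big)\le2+(4s)^{2/(\beta-1)} .$$
The van Trees inequality [6] bounds the Bayes risk of each coordinate below by the reciprocal of the sum of the prior information and the expected information. Adding over coordinates and using Schwarz's inequality,
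$$E|\hat a-a|^2\ge\frac{q^2}{\pi^2q/s^2+2+(4s)^{2/(\beta-1)}} .$$
For $s=q^{(\beta-1)/(2\beta)}$ this is at least $D^{-1}q^{2-1/\beta}$. We may project $\hat a$ on the cube containing $a$, so the same bound holds for the loss truncated at $\tau=4s^2q$. Lemma 1 completes the proof. ∎

**4. A Lower Bound for $K$ Stages.** We construct a function which presents a succession of false gradients $W_1,\dots,W_K$. Each stage can expose only one more of them.

THEOREM 2. *For all $q$ and $K$, every $K$-stage procedure satisfies*
$$\liminf_{n\to\infty}\mathcal R_n(\mathcal F_0)\ge D^{-1}q^{2-1/\beta}\,(K^3\log2qK)^{-1/\beta}.$$

PROOF. For a number $T\ge1$ to be chosen, define $r$ and $\zeta$ by
$$r^\beta=4T(K+1)^{3/2}\sqrt q,\qquad\zeta^2r^2=q(K+1). \tag{4.1}$$
Then $r^{\beta-1}=4(K+1)\zeta T$. Let $a,Z_1,\dots,Z_K$ be independent and normal with mean $0$ and covariance $\zeta^2I$. Put $Z_{K+1}=0$, $W_k=a+Z_k$, and $w(z)=|z|^\beta/(2K+2)$.

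Let $g_0=0$. For $1\le k\le K+1$, let $g_k(z)$ be the number nearest to $g_{k-1}(z)$ among those within $kw(z)$ of $[W_k,z]$. Let $\chi(z)$ equal $0$ for $|z|\le r$ and $1$ for $|z|\ge2r$, and be linear in $|z|$ between. Put
$$G_k(z)=(1-\chi(z))[a,z]+\chi(z)g_k(z),\qquad G=G_{K+1}.$$
All the $g_k$ vanish for large $|z|$. Thus $G$ is bounded and Lipschitz, and it satisfies (2.2).

We compare the reduced problem with an *ideal experiment*, in which stage $k$ is answered with $G_k$ in place of $G$. Fix $k\le K$ and a unit vector $u$, and put $M=\max_{j\ge k}|[Z_j,u]|$ and $z=tu$.

If $2M|z|\le w(z)$, then $g_k(z)$ is within $(k+1)w(z)$ of $[W_j,z]$ for all $j>k$. Hence $g_{K+1}(z)=g_k(z)$.

In the opposite case $|z|^{\beta-1}<4(K+1)M$, and
$$|g_{K+1}(z)-g_k(z)|\le(2K+1)w(z)+M|z|\le(4K+3)M|z|.$$
If also $\chi(z)\ne0$, then $|z|>r$. It follows that $M>\zeta T$ and $|z|\le r(M/\zeta T)^{1/(\beta-1)}\le rM/\zeta$. Therefore
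$$\sup_t\big(G(tu)-G_k(tu)\big)^2\le(4K+3)^2r^2\zeta^2(M/\zeta)^4\,1\{M>\zeta T\}. \tag{4.2}$$
By (4.1) the right side has expectation at most $DK^4qe^{-T^2/4}$.

In the ideal experiment, the size and directions of stage $k$ are functions of $a$, of $Z_1,\dots,Z_{k-1}$, of the earlier errors, and of the randomization. They are independent of $Z_k,\dots,Z_K$. Consider the joint law of $a$, the $Z_j$ and the data. The Kullback–Leibler divergence of its ideal version from its true version is
$$\frac1{2n}\sum_kE_{\rm ideal}\sum_{m\in\text{stage }k}\big(G(z_m)-G_k(z_m)\big)^2\le DK^4qe^{-T^2/4},$$
by (4.2), since the sizes add up to $n$. Take $T^2$ to be a sufficiently large constant multiple of $\log2qK$. The divergence is then at most $1/8$, and by Pinsker's inequality the total variation distance is at most $1/4$.

It remains to treat the ideal experiment. Reveal $W_1,\dots,W_K$ at its end, so that $g_1,\dots,g_K$ become known. The posterior law of $a$ is then normal, with inverse covariance
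$$(K+1)\zeta^{-2}I+\frac1n\sum_m(1-\chi(z_m))^2z_mz_m' .$$
This matrix has trace at most $5r^2$, so at least $q/2$ of its eigenvalues are at most $10r^2/q$. A normal law gives no more mass to any ball than to the ball of equal radius about its mean [2]. Also, a chi-square variable with $j$ degrees of freedom has median at least $j/3$. Hence every estimate has
$$|\hat a-a|^2\ge\tau=q^2/(60r^2)$$
with probability at least $1/2$ in the ideal experiment, and at least $1/4$ in the true one. Lemma 1 with $\ell=\tau/4$, together with (4.1), proves the theorem. ∎

**5. A Procedure with $K$ Stages.** We now show that the cube in Theorem 2 is the correct power.

THEOREM 3. *If $1\le K\le q^{1/8}$, there is a $K$-stage procedure with*
$$\limsup_{n\to\infty}\mathcal R_n(\mathcal F)\le Dq^{2-1/\beta}\,(K^3/\log2K)^{-1/\beta}.$$

The procedure builds a subspace of small dimension which contains most of the error of a first estimate. The subspace is spanned by biased measurements of the gradient, and these must be kept short. To this end we change the design after each measurement so as to *increase* the average of the remainder $b$, by an amount roughly proportional to the length of the measurement. Since that average is bounded, so is the sum of the lengths.

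PROOF. We work in the linear problem, with $n$ large. Let $J=\lfloor(K-2)/2\rfloor$. By Theorem 1 we may suppose that $J$ exceeds any given constant depending on $\rho$. Note that $\sqrt q\ge J^4$. Put
$$T=2\sqrt{\log J},\qquad c^\beta=\frac{\sqrt q\,J^{3/2}}T,\qquad r=\frac qc,\qquad L=\sqrt q\,c^{\beta-1}=\frac{rJ^{3/2}}T,$$
$$\eta=\frac1{rJ^{3/2}}=\frac1{TL},\qquad\gamma=\frac3{2(\beta-1)}<\frac32 .$$
By Lemma 2 it suffices to obtain $E|\hat a-a|^2\le Dr^2$. Below, $p\ge2$, and $\xi,\xi',\xi''$ denote standard normal vectors.

*The first stage.* Let $a_0$ be the coordinate estimate with span $q^{1/(2\beta)}$ and share $1$. Take also independent coordinate estimates with span $cJ^{-\gamma}$: $J^3$ of them with share $J^{-3}$, and $2J$ with share $J^{-1}$. Let $a'$ be their common mean, and put $d=a'-a_0$ and $\mu=a-a'$. By (2.5),
$$|\mu|\le2r/T\le r/8,\qquad\|d\|_p\le DrJ^{3/4}. \tag{5.1}$$
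Subtracting $a_0$ from these estimates gives $J^3$ *pointers* of the form $d+s\xi$ and $2J$ *test vectors* of the form $d+s'\xi$, where
$$s\le DrJ^{\gamma+3/2}/\sqrt q,\qquad s'\le DrJ^{\gamma+1/2}/\sqrt q,\qquad J^3\eta^2s^2\le DJ^{-2}. \tag{5.2}$$
In the analysis, each of these vectors is regarded as unseen until it is used.

*States and measurements.* Put $\tilde Y(w)=(\sqrt q/c)\,Y(cw/\sqrt q)$. It has variance $nr^2/(2q)$ and mean $[a,w]+\psi(w)$, where
$$|\psi(w)|\le L(1+|w|/\sqrt q)^\beta .$$
A *state* is the law of a random vector
$$w=y+\sum_{j=1}^l\tau_je_j+\sqrt v\,P\xi .$$
Here $e_1,\dots,e_l$ now denote orthonormal vectors chosen by the procedure, and $P$ is the projection on their orthogonal complement. The $\tau_j$ and $\xi$ are independent. Each $|\tau_j|$ will be distributed as the absolute value of a centred normal variable with variance at most $1$, and we shall have $1/2\le v\le1$. Initially $y=0$, $l=0$ and $v=1$.

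For a given state, with expectation over $w$ only, put
$$H=E\psi(w),\qquad g=v^{-1/2}E[\psi(w)P\xi],\qquad\Gamma=P(d+\mu)+g .$$
As $y$ moves parallel to the range of $P$, $H$ is smooth and has gradient $g$. Let $\partial^2H$ be its second derivative along any unit vector in that range. Differentiating the normal density and using Schwarz's inequality gives
$$|H|,\ |g|,\ |\partial^2H|\ \le\ DL(1+|y|/\sqrt q)^\beta . \tag{5.3}$$

A *measurement* with share $\pi$ is the average of $v^{-1/2}\tilde Y(w)P\xi-Pa_0$ over independent draws of $w$. It lies in the range of $P$ and equals $\Gamma+\nu$, where $\nu$ has mean $0$. If $|y|\le\sqrt q$, then (2.3) gives $\|\tilde Y(w)\|_{2p}\le Dr\sqrt{n/q}$ for large $n$. The Marcinkiewicz–Zygmund inequality then gives, conditionally on the state and for every unit vector $u$,
$$\|[\nu,u]\|_p\le Dr/\sqrt{\pi q},\qquad\|\nu\|_p\le Dr/\sqrt\pi . \tag{5.4}$$

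States are changed in two ways.

A *drift* takes a new pointer $A$, and replaces $y$ by $y-\eta PA$ and $v$ by $v-\eta^2s^2$. By (5.2), $J^3$ drifts leave $v\ge1/2$.

A *tilt* takes a new measurement $V$ with share $1/J$, and adjoins $e=V/|V|$ to the $e_j$. The component $\sqrt v\,[\xi,e]$ is replaced by $\sqrt v\,t$, where $t$ has density $1+t_T/T$ relative to the standard normal law. Here $t_T=\max(-T,\min(t,T))$. Since $t_T$ is odd, $|t|$ has the same law as before.

*The rounds.* There are $J$ rounds. Each is given $J^2$ new pointers and two new test vectors $A'=d+s'\xi'$ and $A''=d+s'\xi''$. At the current state take a measurement $V'$ with share $J^{-3}$, and compute
$$S=[V'-A''/2,\ PA'].$$
If $S\ge0$, tilt and end the round. If $S<0$, drift and repeat, ending the round once it contains $J^2$ drifts.

A round needs only two stages. The $J^2$ states at which it might compute $S$ are determined by its initial state and its pointers. We can therefore make all the measurements $V'$ in one stage and discard those not needed. The tilt takes a second stage.

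*The last stage.* Let $e_1,\dots,e_l$ and $P_*$ belong to the final state, so that $l\le J$. Estimate each $[a,e_j]$ by the average $\hat a_j$ of $Y(ce_j)/c$ with share $1/J$, and put $\hat a=P_*a_0+\sum\hat a_je_j$. We have used at most $2J+2\le K$ stages and total share at most $7$. With $\Delta=|P_*d|$,
$$E|\hat a-a|^2\le2E\Delta^2+2|\mu|^2+DJ(L^2+Jr^2)/q\le2E\Delta^2+Dr^2 .$$
It remains to prove that $E\Delta^2\le Dr^2$.

*An event of high probability.* Let $\Omega$ be the event that

(a) $|d|\le rJ$;

(b) $|y|\le\sqrt q$ at every state visited;

(c) $S$ is within $r^2/8$ of $[\Gamma,d]-|Pd|^2/2$ whenever it is computed;

(d) the error $\nu=V-\Gamma$ of every tilt has $|[\nu,d]|\le r^2/8$.

Condition (a) is controlled by (5.1). Given (a), the vector $y$ is the sum of a term of length at most $J^3\eta|d|\le J^{5/2}$ and a martingale. Burkholder's inequality and (5.2) give $\|\max|y|\,\|_p\le D\sqrt q/J$.

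For (c), consider any of the $J^2$ possible states of a round, and suppose that (a) holds and $|y|\le\sqrt q$. This state and its measurement $V'=\Gamma+\nu'$ are independent of $\xi'$ and $\xi''$. The error in $S$ is
$$[\nu'-s'\xi''/2,\ Pd]+s'[V'-A''/2,\ P\xi'].$$
By (5.2), (5.3) and (5.4), we have $\|V'\|_p\le DrJ^{3/2}$ and $\|A''\|_p\le Dr(J+J^{\gamma+1/2})$. The error therefore has $p$-norm at most
$$Dr^2(J^{-1}+J^{\gamma-2}+J^{2\gamma-3}).$$
Under the same conditions the quantity in (d) has $p$-norm at most $Dr^2J^{-5/2}$.

There are at most $3J^3$ quantities in all. Each has $p$-norm at most $DJ^{-\kappa}$ times its permitted size, for some $\kappa>0$ depending only on $\rho$. Markov's inequality with $p\ge7/\kappa$ gives $P(\Omega^c)\le DJ^{-4}$. Since $\Delta\le|d|$, it follows from (5.1) and Schwarz's inequality that
$$E\Delta^21_{\Omega^c}\le Dr^2. \tag{5.5}$$

The length $|Pd|$ never increases. So on the event $\Omega'=\Omega\cap\{\Delta>r\}$ we have $|Pd|\ge\Delta>r$ throughout. We now follow $H$ on this event.

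*Effect of a drift.* The new pointer is independent of the decision to drift, given $d$. Its normal error exactly replaces the variance removed from $v$. Hence the new value of $H$ has conditional expectation $H(y-\eta Pd)$, computed with the old $v$.

Let $N$ be the sum of the deviations from these conditional expectations, over the drifts begun with (a) true and $|y|\le\sqrt q$. It is a sum of martingale differences. By (5.3) and the Poincaré inequality for the normal law, each has conditional variance at most $DL^2\eta^2s^2$. Thus $EN^2\le DL^2$.

On $\Omega'$, the inequality $S<0$ together with (c) and (5.1) gives
$$[g,Pd]=[\Gamma,d]-|Pd|^2-[\mu,Pd]\le-|Pd|^2/4 .$$
Since $L\eta=1/T$ is small, Taylor's formula and (5.3) give
$$H(y-\eta Pd)-H(y)\ge\eta|Pd|^2/4-DL\eta^2|Pd|^2\ge\eta\Delta^2/8. \tag{5.6}$$

*Effect of a tilt.* Put $t=[\xi,e]$ in the old state. The tilt increases $H$ by exactly $E[\psi(w)t_T]/T$. Now $E[\psi(w)t]=\sqrt v\,[g,e]$ and $\|t-t_T\|_2\le e^{-T^2/4}=1/J$. Moreover
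$$[g,e]=|V|-[d+\mu,e]-[\nu,e].$$
On $\Omega'$ the increase is therefore at least
$$T^{-1}\big(|V|/2-|[d+\mu,e]|-|\nu|-DL/J\big). \tag{5.7}$$

*Conclusion.* Let $k$ be the total number of drifts, and let $V_1,\dots,V_l$ be the measurements used in the tilts, with errors $\nu_j$. On $\Omega'$ the total change in $H$ is at most $DL$. Since the $e_j$ are orthonormal,
$$\sum_j|[d+\mu,e_j]|\le\sqrt J\,|d+\mu|\le2rJ^{3/2}.$$
By (5.4), $\|1_\Omega\sum|\nu_j|\,\|_2\le DrJ^{3/2}$. Add (5.6) and (5.7) over all steps, multiply by $T$, and recall that $TL=rJ^{3/2}$ and $EN^2\le DL^2$. We find that on $\Omega'$
$$Tk\eta\Delta^2/8+\tfrac12\sum_{j=1}^l|V_j|\le rJ^{3/2}X,\qquad\text{where }X\ge0,\ EX^2\le D. \tag{5.8}$$

If $l<J/2$, more than half of the rounds consist of $J^2$ drifts. Then $k\ge J^3/2$, and (5.8) gives $\Delta^2\le16r^2X$.

Suppose instead that $l\ge J/2$. At a tilt, the inequality $S\ge0$ together with (c) and (d) gives $[V,d]\ge|Pd|^2/4$. The new projection $P^+$ thus satisfies $|P^+d|^2\le|Pd|^2-|Pd|^4/(16|V|^2)$, and so
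$$\frac1{|P^+d|^2}\ge\frac1{|Pd|^2}+\frac1{16|V|^2}. \tag{5.9}$$
Adding these inequalities and using the convexity of $x^{-2}$,
$$\frac1{\Delta^2}\ge\frac1{16}\sum_{j=1}^l\frac1{|V_j|^2}\ge\frac{l^3}{16\,(\sum_j|V_j|)^2}.$$
By (5.8), $\Delta^2\le Dr^2X^2$.

The two cases give $E\Delta^21_{\Omega'}\le Dr^2$. With (5.5) this proves that $E\Delta^2\le Dr^2$, and the theorem follows. ∎

**6. Concluding Remarks.** Take $K=\lfloor q^\alpha\rfloor$ with $0\le\alpha\le1/8$. Theorems 2 and 3 show that the best limiting normalized risk with $K$ stages is
$$q^{\,2-(1+3\alpha)/\beta+o(1)}\qquad(q\to\infty),$$
on $\mathcal F$ and on $\mathcal F_0$ alike. For a cubic remainder, $\rho=1$, the exponent is $5/3-\alpha$.

The upper and lower bounds differ by a factor of order $(\log2q\,\log2K)^{1/\beta}$, which we have removed only for $K=1$. The exponent $1/8$ was chosen to serve all $\rho>0$ at once. The cube law cannot continue much beyond $K=q^{1/3}$, because the examples of [18] are quadratic near $\theta$ and impose the lower bound $q^{2-2/\beta}$ here as well. We do not know whether it holds over the whole range between $q^{1/8}$ and $q^{1/3}$.

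All three theorems let $n\to\infty$ first, and we have not estimated how large $n$ must be. The procedures use the values of $\rho,R,\sigma,\lambda$ and $\Lambda$. Theorem 3 also uses the normality of the errors, in order that a drift can be compensated exactly by a reduction of variance.
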